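# When does a loop with a saturating integrator forget its initial state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable nonlinear plant in feedback with a saturating integrator of small gain $k$ is known to track feasible constant references. We ask whether this loop forgets its initial state under an arbitrary bounded reference, which may drive the integrator in and out of saturation forever. The plant is of class $C^1$, with exponentially stable equilibria and a strongly monotone steady state input-output map. The integrator is confined to a compact convex set $U\subset\mathbb R^m$ with nonempty interior. The answer depends on whether $U$ has a *pivot*: a point where small inputs can turn the difference of two integrator states back and forth, almost without shortening it.

If there is no pivot, then trajectories approach each other exponentially for all small $k$. The admissible gains depend on the plant, on a bound for the reference and on a compact set of initial states in the plant's domain of attraction. If there is a pivot, then a fixed stable linear plant has, for every small $k$, two periodic responses to some almost constant periodic reference. There are no pivots if $m\le2$, if $U$ is a polytope, or if its boundary is $C^2$. For $m\ge3$, the tip of a circular cone is a pivot, and the $\ell^p$ ball has a pivot exactly when $1<p<3/2$. For linear plants with $m=1$, the condition $kL<1/2$ suffices, where $L$ is the area between the step response and its limit. The constant $1/2$ cannot be increased.

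## I. Introduction and the definition of a pivot

We study the integral control of a plant $\mathbf P$ given by
$$\dot x=f(x,u),\qquad y=g(x),\tag{1.1}$$
with $f,g$ of class $C^1$, $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The input must remain in a compact convex set $U$ with nonempty interior. It is generated by the *saturating integrator*
$$\dot u=w-\nu,\qquad \nu\in N_U(u),\tag{1.2}$$
where $N_U(u)$ is the outer normal cone. We call $\nu$ the *reaction*. The loop is closed by $w=k(r-y)$, with $k>0$.

For $U=[u_{min},u_{max}]$ this is the controller of Weiss and Natarajan [17]. They proved that a small gain makes $y$ converge to a feasible constant reference $r$, and they chose this integrator so that the loop recovers quickly from a fault. Suppose now that $r$ keeps moving and is sometimes infeasible. Recovery should then mean that the effect of the fault dies out. Does a small gain make any two trajectories with the same reference approach each other?

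Separation of time scales does not settle this. Two integrator states $u_1,u_2$ move slowly, but $u_1-u_2$ need not move slowly *relative to its own size*. The boundary can erase a component of this difference in an arbitrarily short time, and each such event excites the plant again.

We recall the standard properties of (1.2), see [2, Chapter III]. For $w\in L^1$ and $u(0)\in U$ there is a unique absolutely continuous solution. It satisfies $\langle\dot u,\nu\rangle=0$ a.e., so that $|\dot u|,|\nu|\le|w|$. Two solutions satisfy $\langle\nu_1,u_1-u_2\rangle\ge0\ge\langle\nu_2,u_1-u_2\rangle$, whence
$$|u_1(t)-u_2(t)|\le|u_1(0)-u_2(0)|+\int_0^t|w_1-w_2|.\tag{1.3}$$
By (1.3) and Picard iteration, closed-loop trajectories are unique and exist as long as $x$ stays bounded.

For an input $w$ on a compact interval, let $S_w:U\to U$ map the initial state of (1.2) to its final state. A change of time, with the corresponding rescaling of $w$, changes neither $S_w$ nor $\|w\|_1$.

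**Definition.** Let $v,v'$ be unit vectors. We say that $v$ *can be turned into* $v'$ at $u_*\in U$ if there are inputs $w_i$ with $\|w_i\|_1\to0$, and points $a_i\ne b_i$ of $U$ tending to $u_*$, such that
$$\frac{a_i-b_i}{|a_i-b_i|}\to v,\qquad \frac{S_{w_i}a_i-S_{w_i}b_i}{|a_i-b_i|}\to v'.$$
The point $u_*$ is a *pivot* if two different unit vectors can be turned into each other at $u_*$. Clearly a pivot lies on $\partial U$.

Informally, our main result is that small gains make every stable plant with a strongly monotone steady state map forget its initial state under bounded references if and only if $U$ has no pivot. The precise statements are Theorems 3.2 and 4.2. Theorem 4.3 gives a sharp gain bound for linear plants with one input.

Section V locates the pivots. With one or two inputs there are none, whatever the convex set. With three or more inputs, the $\ell^p$ ball has a pivot exactly when $1<p<3/2$. For $1<p<\infty$ these balls all have the same unit normals and the same tangent cones, so such data cannot decide the question.

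The closest low-gain results are [17], its PI and multivariable extensions [12], [13], and the discrete-time theorem in [15]. They concern constant references. For incrementally impedance passive plants the loop is nonexpansive [16], but we do not assume passivity. For a memoryless plant, forgetting follows from strong monotonicity, see [7], where small non-monotone perturbations are shown to preserve convergence to a *neighbourhood* of one solution.

The system (1.2) is also known as the stop operator. It is Lipschitz in $W^{1,1}$ for polyhedra [5], and locally Lipschitz for boundaries with Lipschitz normal [4]. For $C^1$ boundaries the latter condition is necessary [10], so that theory does not cover the balls with $3/2\le p<2$.

## II. The saturating integrator with small inputs

This section concerns the integrator alone.

**Notation.** If $a,b$ are trajectories of (1.2) with the same input and $\sigma=|a(0)-b(0)|>0$, we put $\delta=(a-b)/\sigma$. By (1.3), $|\delta|$ is nonincreasing. We say that $\delta$ *makes $J$ moves of size $\varepsilon$* if there are $t_0<\dots<t_J$ with $|\delta(t_j)-\delta(t_{j-1})|\ge\varepsilon$ for all $j$. The letter $c$ denotes positive constants that may change from line to line.

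We often use *translations*. If $q\in U$ and $o$ is an interior point, then the input $o-q$ on $[0,1]$ maps every $u\in U$ near $q$ to $u+o-q$. Indeed, by convexity the segment between these two points lies in $U$.

**Lemma 2.1.** *Suppose that $v$ can be turned into $v'$ at $u_*$. Then there is a matrix $T$, with $\|T\|\le1$ and $Tv=v'$, having the following property. For every $\eta>0$ and every interior point $o$ with $|o-u_*|<\eta$, there is an input $w$ on $[0,1]$ such that $S_w$ is differentiable at $o$ and*
$$\|w\|_\infty\le6\eta,\qquad S_wo=o,\qquad \|DS_w(o)-T\|<\eta .$$

*Proof.* Take $w_i,a_i,b_i$ from the definition. By the theorems of Rademacher and Fubini, after moving $a_i,b_i$ slightly we may assume that the segment between them is interior and that $S_{w_i}$ is differentiable a.e. on it. Integrating the derivative along the segment, we find a point $o_i$ on it where $T_i=DS_{w_i}(o_i)$ satisfies $\langle T_iv,v'\rangle\to1$. Since $\|T_i\|\le1$, a subsequence converges to some $T$ with $Tv=v'$.

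For large $i$, translate $o$ to $o_i$, apply $w_i$, and translate $S_{w_i}o_i$ to $o$. The resulting input has $L^1$ norm less than $6\eta$, and its map has derivative $T_i$ at $o$. A change of time gives the bound on $\|w\|_\infty$. $\square$

**Lemma 2.2.** *(a) If $u_*$ is a pivot, then there is $\varepsilon>0$ with the following property. For all $\eta>0$ and $J\in\mathbb N$, there are trajectories $a,b$ staying within $\eta$ of $u_*$, with $\|w\|_1\le\eta$, for which $\delta$ makes $J$ moves of size $\varepsilon$.*

*(b) If $U$ has no pivot, then for every $\varepsilon>0$ there are $\eta>0$ and $J\in\mathbb N$ such that $\delta$ never makes $J$ moves of size $\varepsilon$ when $\|w\|_1\le\eta$.*

*Proof.* (a) Take $\varepsilon=|v-v'|/2$. Alternate the inputs that Lemma 2.1 gives for the two directions, with its parameter small enough, starting from $a(0)=o+\sigma v$ and $b(0)=o$. Then take $\sigma$ small.

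(b) Suppose that for some $\varepsilon$ and every $J$ there are $J$ such moves, with $\|w\|_1\le1/J$. Then $\varepsilon\sigma\le2/J$. The points $z_j=\delta(t_j)$ lie in the unit ball, so we can choose $j<l$, depending on $J$, with $|z_j-z_l|\to0$. We have
$$|z_j|\ge|z_{j+1}|\ge|z_l|,\qquad |z_j-z_{j+1}|\ge\varepsilon.$$
Along a subsequence, $z_j,z_l\to\rho v$ and $z_{j+1}\to\rho v'$, where $\rho\ge\varepsilon/2$ and $v\ne v'$ are unit vectors. We may also assume that $a(0)$ converges. Its limit is a pivot. $\square$

In case (b), the time interval can be split into at most $J$ subintervals, on each of which $\delta$ stays within $\varepsilon$ of its value at the left endpoint. This is a form of the uniformly bounded $\varepsilon$-variation of [6].

A boundary point is *regular* if it has a unique outer unit normal $\mathbf n$. We write $\Pi_{\mathbf n}=I-\mathbf n\mathbf n^\top$. A *tour* is a finite sequence of regular points $q_1,\dots,q_J$. Its *length* is $\sum|q_{j+1}-q_j|$ and its *product* is $\Pi_{\mathbf n_J}\cdots\Pi_{\mathbf n_1}$. The next proof uses the principle that contact with the boundary projects small perturbations, which is familiar for reflected processes in smooth domains [3].

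**Lemma 2.3.** *Suppose that a sequence of tours shrinks to $u_*$, with lengths tending to $0$. If their products $T_i$ satisfy $T_iv\to v'$ for some unit vectors $v\ne v'$, then $u_*$ is a pivot.*

*Proof.* Let $q$ be regular with normal $\mathbf n$, and let $o$ be interior. Apply the inputs $q-o$, $2\sigma\mathbf n$ and $o-q$, each for one unit of time. The trajectory $b$ from $o$ goes to $q$, rests there and returns. Let $a$ start at $o+\sigma z$, where $|z|\le1$. We claim that, as $\sigma\to0$,
$$a(3)-b(3)=\sigma\Pi_{\mathbf n}z+o(\sigma),\tag{2.1}$$
uniformly in $z$.

We have $|a-b|\le\sigma$ and, by convexity, $|b-q|\le c\operatorname{dist}(b,\partial U)$. Thus $a$ meets $\partial U$ only within $O(\sigma)$ of $q$, where all unit normals are $\mathbf n+o(1)$. The reaction $\nu$ of $a$ satisfies
$$a(3)-b(3)=\sigma z+2\sigma\mathbf n-\int_0^3\nu .$$
Hence $\int|\nu|=O(\sigma)$, and the tangential part of (2.1) follows.

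Put $s=\langle a-b,\mathbf n\rangle$. Whenever $a\in\partial U$ we have $\langle a-q,\mathbf n\rangle\ge-o(\sigma)$, and hence $s\ge-o(\sigma)$. While $a$ is interior, $s$ does not decrease. Since $s(2)\le0<s(0)+2\sigma$, a contact occurs by time $2$. Therefore $s(3)\ge-o(\sigma)$. Finally, $s$ does not increase on $[2,3]$, so $s(3)\le0$. This proves (2.1).

Apply (2.1) at each point of a tour, using nearby interior points joined by translations. The $L^1$ norm of the whole input exceeds the length of the tour by as little as we wish. Thus $v$ can be turned into $v'$. The reversed tours have products $T_i^\top$, and $\langle T_i^\top v',v\rangle\to1$ forces $T_i^\top v'\to v$. $\square$

## III. The closed-loop system

We use the multivariable form of the first two assumptions of [17].

> **Assumption 1.** There is a continuous $\Xi:U\to\mathbb R^n$ such that, for every $u\in U$, we have $f(\Xi(u),u)=0$ and $A(u)=\partial_xf(\Xi(u),u)$ is Hurwitz.

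> **Assumption 2.** Assumption 1 holds, and there is $\mu>0$ such that $G=g\circ\Xi$ satisfies
> $$\langle G(u_1)-G(u_2),u_1-u_2\rangle\ge2\mu|u_1-u_2|^2\qquad\forall\,u_1,u_2\in U.$$

By the implicit function theorem, $\Xi$ is of class $C^1$.

**Notation.** Let $X_\infty$ be the set of those $(x_0,u_0)\in\mathbb R^n\times U$ for which the trajectory of $\mathbf P$ from $x_0$, with constant input $u_0$, tends to $\Xi(u_0)$. This is the union of the sets $X_T$ of [17]. References are only assumed to be measurable.

The following lemma is a standard argument for slowly varying systems, compare [8, Chapter 9] and [17, Section II].

**Lemma 3.1.** *Let Assumption 1 hold.*

*(a) There are $\theta,\lambda,c>0$ with the following property. If $u$ takes values in $U$, $|\dot u|\le\theta$ and $|\dot z-A(u)z|\le\theta|z|+\beta$ on $[s,t]$, with $\beta$ constant, then*
$$|z(t)|\le ce^{-\lambda(t-s)}|z(s)|+c\beta.$$

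*(b) Let $\mathcal K\subset X_\infty$ be compact and $R,\rho>0$. There are $t_*,k_0>0$ such that, for $k\le k_0$ and $\|r\|_\infty\le R$, all closed-loop trajectories from $\mathcal K$ stay in a fixed bounded set and satisfy $|x-\Xi(u)|\le\rho$ for $t\ge t_*$.*

*Proof.* Approximating the solution of a Lyapunov equation by a polynomial in $u$, we get a smooth $Q(u)>0$ with $A^\top Q+QA\le-I$ on $U$. Differentiating $z^\top Q(u)z$ gives (a).

For (b), put $\xi=x-\Xi(u)$. Decrease $\rho$ so that $|f(x,u)-A(u)\xi|\le\theta|\xi|$ when $|\xi|\le\rho$. In this region $|\dot u|=O(k)$, so (a) applies to $\xi$ with $\beta=O(k)$. Hence there is $\rho'>0$ such that, for small $k$, the inequality $|\xi(s)|\le\rho'$ implies $|\xi(t)|\le\rho$ for all $t\ge s$.

For $k=0$, each trajectory from $\mathcal K$ satisfies $|\xi|<\rho'$ at some time. The same holds at that time for nearby initial states and small $k$, uniformly in $r$. A finite covering of $\mathcal K$ completes the proof. $\square$

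**Theorem 3.2.** *Suppose that $U$ has no pivot and that $\mathbf P$ satisfies Assumption 2. Let $\mathcal K\subset X_\infty$ be compact and $R>0$. Then there are $k_*,M>0$ such that, for $0<k\le k_*$ and $\|r\|_\infty\le R$, any two closed-loop trajectories from $\mathcal K$ with the reference $r$ satisfy*
$$\Delta(t)\le Me^{-\mu kt}\Delta(0)\quad\forall\,t\ge0,\qquad\text{where }\ \Delta=|x_1-x_2|+|u_1-u_2|.\tag{3.1}$$

*Proof.* We choose a small $\varepsilon\le\min\{1,\theta\}$, then $\rho$ and $h$, and finally $k_*$. The constants $c$ depend only on $\mathbf P$, $U$ and $R$. Put
$$d=u_1-u_2,\qquad z=x_1-x_2,\qquad D=\Xi(u_1)-\Xi(u_2),$$
$$e=y_1-y_2-G(u_1)+G(u_2).$$

The $C^1$ functions $f(\Xi(u)+\xi,u)$ and $g(\Xi(u)+\xi)-G(u)$ vanish at $\xi=0$, and so do their derivatives with respect to $u$. Hence Lemma 3.1(b), with $\rho\le1$ small enough, gives for $t\ge t_*$
$$|\dot z-A(u_1)(z-D)|\le\varepsilon(|z-D|+|d|),\qquad |e|\le c|z-D|+\varepsilon|d|.\tag{3.2}$$
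Since $|D|\le c|d|$, Lemma 3.1(a) yields, for $t\ge s\ge t_*$,
$$|z(t)|\le ce^{-\lambda(t-s)}|z(s)|+c\max_{[s,t]}|d|.\tag{3.3}$$
The signs of the reactions and Assumption 2 give
$$\tfrac{\mathrm d}{\mathrm dt}|d|\le-2\mu k|d|+k|e|.\tag{3.4}$$

Consider an interval $\mathcal I=[s,s_+]$, where $s\ge t_*$, $s_+=s+h/k$ and $h\le\min\{\varepsilon,1/(3\mu)\}$. By (1.3), $\max_{\mathcal I}|d|\le|d(s)|+ch\max_{\mathcal I}|z|$. For small $\varepsilon$, this and (3.3) imply
$$\max_{\mathcal I}\Delta\le c\Delta(s).$$

Take $\eta,J$ from Lemma 2.2(b). The inputs $w_i=k(r-y_i)$ have $L^1(\mathcal I)$ norm at most $ch$. Choose $h$ so small that $ch\le\eta$ and that the matrix $\int_0^1\Xi'(u_2+\vartheta d)\,\mathrm d\vartheta$, which maps $d$ to $D$, varies by at most $\varepsilon$ on $\mathcal I$.

Let $b$ solve (1.2) on $\mathcal I$ with input $w_1$ and $b(s)=u_2(s)$. Then $|b-u_2|\le ch\Delta(s)$ by (1.3). Apply Lemma 2.2(b) to $u_1$ and $b$ (if $d(s)=0$, they coincide). We obtain a partition of $\mathcal I$ into at most $J$ intervals $[t_j,t_{j+1}]$ on which
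$$|D(t)-D(t_j)|\le c\varepsilon\Delta(s).$$
On each of them, (3.2) and Lemma 3.1(a), applied to $z-D(t_j)$, give
$$|z(t)-D(t)|\le c\big(e^{-\lambda(t-t_j)}+\varepsilon\big)\Delta(s).$$
Consequently
$$k\int_{\mathcal I}|e|\le c(kJ+\varepsilon h)\Delta(s).$$

Take $k$ so small that $kJ\le\varepsilon h$ and $e^{-\lambda h/k}\le\varepsilon h$. From (3.4) and then (3.3), we get
$$|d(s_+)|\le e^{-2\mu h}|d(s)|+c_1\varepsilon h\Delta(s),\qquad |z(s_+)|\le c_1|d(s)|+c_1\varepsilon h\Delta(s),$$
where $c_1$ does not depend on $\varepsilon,h,k$.

Let $\gamma=\min\{1,\mu/(4c_1)\}$ and $V=|d|+\gamma h|z|$. We fix $\varepsilon$ at the outset so that $2c_1\varepsilon\le\min\{\mu/4,\gamma/2\}$. Since $\mu h\le1/3$,
$$V(s_+)\le\Big(e^{-2\mu h}+\frac{\mu h}2\Big)|d(s)|+\frac{\gamma h}2|z(s)|\le e^{-\mu h}V(s).$$
Iterating gives (3.1) from time $t_*$ on. On $[0,t_*]$ we use (1.3) and Gronwall's inequality in the bounded set from Lemma 3.1(b). $\square$

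**Remark 3.3.** By Lemma 3.1, $X_\infty$ contains a compact tube $|x-\Xi(u)|\le\rho$ in which the trajectories eventually remain. We may include this tube in $\mathcal K$. If $r$ is periodic, then (3.1), applied to a trajectory and its shift, shows that its samples at multiples of the period form a Cauchy sequence. Thus one periodic trajectory attracts all of $\mathcal K$ exponentially. For $m=1$ and constant $r\in G(U)$, this contains the convergence statement of [17, Theorem 4.1], because intervals have no pivots (Proposition 5.1).

## IV. Finding several periodic responses

In this section the plant is linear: $\dot x=Ax+Bu$, $y=Cx$, with $A$ Hurwitz. Given $k,\tau>0$ and $m\times m$ matrices $T_1,T_2$, put
$$\mathcal A=\begin{bmatrix}A&B\\-kC&0\end{bmatrix},\qquad
\mathcal M=e^{\tau\mathcal A}\begin{bmatrix}I&0\\0&T_2\end{bmatrix}e^{\tau\mathcal A}\begin{bmatrix}I&0\\0&T_1\end{bmatrix}.$$
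Thus $\mathcal M$ is the period map of the unsaturated loop when $u$ is multiplied alternately by $T_1$ and $T_2$. We use the classical degree method for period maps [9].

**Lemma 4.1.** *If $\det(I-\mathcal M)<0$, then there are $h,c_0>0$ with the following property. Let $o$ be an interior point of $U$, and let $w_1,w_2$ be bounded inputs on $[0,1]$ with $S_{w_i}o=o$ and $\|DS_{w_i}(o)-T_i\|\le h$. Then there is a smooth $2\tau$-periodic reference, with*
$$\|r-G(o)\|_\infty\le c_0\max_i\|w_i\|_\infty,$$
*for which the closed-loop system has at least two $2\tau$-periodic trajectories.*

*Proof.* For $h<\tau$, let $w^0$ be the $2\tau$-periodic input equal to $h^{-1}w_1(t/h)$ on $[0,h]$, to $h^{-1}w_2((t-\tau)/h)$ on $[\tau,\tau+h]$, and to zero elsewhere. The corresponding solution $u^0$ of (1.2) from $o$ is periodic, and it equals $o$ outside these two bursts. Let $x^0$ be the periodic response of the plant to $u^0$, and put $r=Cx^0+w^0/k$. Then $(x^0,u^0)$ is a closed-loop trajectory and, once $h$ is fixed, $r$ satisfies the stated bound.

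Let $\Phi$ be the closed-loop period map and $Z^0=(x^0(0),o)$. Consider a trajectory from $Z^0+Z$, with $Z$ small. By (1.3) and Gronwall's inequality, its deviation from $(x^0,u^0)$ is at most $c|Z|$ over one period, with $c$ independent of $h,o,w_i$.

Between the bursts the deviation evolves by $e^{t\mathcal A}$, since $o$ is interior. During burst $i$, its $x$-component changes by at most $ch|Z|$. By (1.3), its $u$-component is multiplied by $DS_{w_i}(o)$, up to an error $ch|Z|+o(|Z|)$. Therefore, for all small $Z$,
$$|\Phi(Z^0+Z)-Z^0-\mathcal MZ|\le ch|Z|.$$
Fix $h$ with $ch\|(I-\mathcal M)^{-1}\|<1$. Then $I-\Phi$ has degree $-1$ on a small ball about $Z^0$. The map $\Phi$ depends continuously on $r\in L^1$, uniformly in the initial state, so this remains true after mollifying $r$.

Extend $\Phi$ to $\mathbb R^{n+m}$ by first projecting $u$ onto $U$. Since $\Phi(x,u)-(e^{2\tau A}x,0)$ is bounded, the degree of $I-\Phi$ on a large ball is $\operatorname{sign}\det(I-e^{2\tau A})=1$. Hence $\Phi$ has a fixed point inside the small ball and another outside it. $\square$

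**Theorem 4.2.** *Let $u_*$ be a pivot of $U$. There are a stable linear plant of order $2m$, with $G(u)=u$, and $k_1>0$ with the following property. For every $k\in(0,k_1)$ and every $\rho>0$, some smooth $4$-periodic reference with $\|r-u_*\|_\infty<\rho$ produces at least two $4$-periodic closed-loop trajectories.*

*Proof.* Lemma 2.1 provides matrices of norm at most $1$ with $T_1v=v'$ and $T_2v'=v$, where $\omega=v'-v\ne0$. Take $\tau=2$ and the plant
$$\dot x_1=u-x_1,\qquad \dot x_2=2(u-x_2),\qquad y=x_1+\Lambda\omega\omega^\top(x_1-x_2).$$
By Lemmas 2.1 and 4.1, it is enough to find $\Lambda$ such that $\det(I-\mathcal M)<0$ for all small $k$.

At $k=0$ the upper left block of $I-\mathcal M$ is $I-e^{4A}$, which has positive determinant. Write the Schur complement of this block as $I-\mathcal R_k$. Here $\mathcal R_ku_0$ is the final value of $u$ in the impulsive system, when $u$ starts from $u_0$ and $x(0)$ is chosen so that $x(4)=x(0)$. Thus
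$$\mathcal R_k=T_2T_1-kY+O(k^2),\qquad Yu_0=T_2\int_0^2y+\int_2^4y,$$
where $y$ is the periodic response to the square wave with the values $\alpha=T_1u_0$ and $\beta=T_2T_1u_0$.

Solving the two first order equations gives
$$\int_0^2y=\alpha+\beta+W(\alpha-\beta),\qquad \int_2^4y=\alpha+\beta-W(\alpha-\beta),$$
$$W=W_1I-\Lambda(W_2-W_1)\omega\omega^\top,\qquad W_j=1-\frac{\tanh j}{j}.$$
Note that $0<W_1<W_2$.

Let $E=\ker(I-T_2T_1)$, which contains $v$. Since $\|T_2T_1\|\le1$, both $E$ and $E^\perp$ are invariant under $T_2T_1$. The determinant $d_0$ of $I-T_2T_1$ on $E^\perp$ is positive, because the real eigenvalues of $T_2T_1$ there are less than $1$. If $Y_E$ is the compression of $Y$ to $E$, then
$$\det(I-\mathcal R_k)=k^{\dim E}\big(d_0\det Y_E+O(k)\big).$$

For $z\in E$ we have $\langle T_1z,T_2^\top z\rangle=|z|^2$, which forces $T_2^\top z=T_1z$. Hence, for $z,z'\in E$,
$$\langle Yz,z'\rangle=\langle(T_1+I)z,(T_1+I)z'\rangle+\langle W(T_1-I)z,(T_1-I)z'\rangle .$$
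This symmetric form is a positive definite form minus $\Lambda$ times a nonnegative form of rank one. The latter is positive at $v$, since $(T_1-I)v=\omega$. So for large $\Lambda$, one eigenvalue of $Y_E$ is negative and all the others are positive. Thus $\det Y_E<0$. $\square$

These periodic trajectories lie in the fixed compact set $U\times U\times U$, so the conclusion of Theorem 3.2 fails for every $U$ with a pivot. The reference is not required to stay in $G(U)$. The two responses are within $O(k)$ of each other, by (3.4) and because $x-\Xi(u)=O(k)$ along each of them.

We now turn to one input. Put $K=-CA^{-1}B$ and
$$L=\int_0^\infty|Ce^{At}A^{-1}B|\,\mathrm dt ,$$
which is the area between the step response and its limit $K$.

**Theorem 4.3.** *Let $m=1$.*

*(a) If $K>0$ and $0<kL<1/2$, then there are $M,\lambda>0$ such that $\Delta(t)\le Me^{-\lambda t}\Delta(0)$ for all initial states and all locally integrable references.*

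*(b) For every $\theta>1/2$ there are a stable second order plant with $K>0$, a gain with $kL<\theta$, and a smooth periodic reference that produces at least two periodic trajectories.*

*Proof.* (a) Let $d,z$ be as in the proof of Theorem 3.2, and put $\zeta=z+A^{-1}Bd$. Then
$$\dot\zeta=A\zeta+A^{-1}B\dot d,\qquad \tfrac{\mathrm d}{\mathrm dt}|d|\le-kK|d|+k|C\zeta|.\tag{4.1}$$
Since $d$ is scalar, its variation equals that of $|d|$. This is at most $|d(0)|$ plus twice the total increase of $|d|$. Hence
$$\int_0^t|\dot d|\le|d(0)|+2k\int_0^t|C\zeta|\le c\Delta(0)+2kL\int_0^t|\dot d| .$$
Thus $\int_0^\infty|\dot d|\le c\Delta(0)$, and (4.1) gives $\sup\Delta+\int_0^\infty\Delta\le c\Delta(0)$. These bounds hold from every initial time, so $t\Delta(t)\le c\int_0^t\Delta\le c\Delta(0)$. Therefore $\Delta$ is halved within a fixed time, which proves (a).

(b) Fix $1/2<k<\min\{1,\theta\}$ and take
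$$\dot x_1=u-x_1,\qquad\dot x_2=x_1-x_2,\qquad y=(1+\varepsilon)x_2-x_1 .$$
Here $K=\varepsilon$ and $L\le1+2\varepsilon$. For $\varepsilon=0$, the flow of $\mathcal A$ conserves $u-kx_2$, and the nonzero eigenvalues of $\mathcal A$ are $-1\pm\sqrt k$. Consequently, as $\tau\to\infty$,
$$e^{\tau\mathcal A}(x_1,x_2,u)\to\frac{u-kx_2}{1-k}\,(1,1,1).$$
With $T_1=T_2=0$ we obtain $\det(I-\mathcal M)\to1-k^2/(1-k)^2<0$.

Fix a large $\tau$, and then $\varepsilon>0$ so small that the determinant remains negative and $kL<\theta$. Apply Lemma 4.1 with an input that drives every state to $u_{max}$ and then to $o$. $\square$

## V. Finding the pivots

We begin with sets that have no pivots. Part (b) below includes polytopes and sets with $C^2$ boundary, for which the conclusion can also be derived from [4], [5].

**Proposition 5.1.** *The set $U$ has no pivot in each of the following cases.*

*(a) $m\le2$.*

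*(b) $U=\{\psi_1\le0,\dots,\psi_l\le0\}$, where the $\psi_j$ are convex, of class $C^2$ near $\partial U$, and all negative at some point. Moreover, every subfamily of the constraints active at a point has gradients of constant rank near that point.*

*Proof.* Suppose that $v$ can be turned into $v'\ne v$ at $u_*$. We consider the corresponding sequence of pairs $a,b$ and suppress its index. Then $|\delta|\to1$ uniformly, and
$$\mathcal D:=-\langle\delta,\dot\delta\rangle=\frac{|\langle\nu_a,\delta\rangle|+|\langle\nu_b,\delta\rangle|}{\sigma}\qquad\text{satisfies}\qquad\int\mathcal D\to0 .$$
Along a subsequence, the ranges of $\delta$ converge in the Hausdorff metric to a compact connected subset $\Gamma$ of the unit sphere containing $v$ and $v'$. This is impossible for $m=1$.

Let $\mathcal B$ be a closed ball of radius $\rho<|v-v'|/2$ centred at some $z\in\Gamma$. Far enough along the sequence, there are *crossing intervals*: time intervals on which $\delta$ stays in $\mathcal B$, with end values at least $\rho/2$ apart.

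(a) Let $m=2$ and let $\mathbf n_\pm$ be the one-sided unit normals at $u_*$. Every reaction is a nonnegative combination of unit normals at the same point, each within $o(1)$ of $\mathbf n_+$ or $\mathbf n_-$. Since $\Gamma$ is infinite, we can choose $\mathcal B$ disjoint from both lines $\mathbf n_\pm^\perp$. All terms in these combinations contribute to $\mathcal D$ with the same sign. Hence $|\dot\delta|\le c\mathcal D$ while $\delta\in\mathcal B$, which rules out crossing intervals.

(b) Only the constraints active at $u_*$ matter. Write $\nu_a=\sum\alpha_j\nabla\psi_j(a)$ and $\nu_b=\sum\beta_j\nabla\psi_j(b)$, with nonnegative multipliers that vanish for inactive constraints. Pairing these with $a-o$ and $b-o$, where all $\psi_j(o)<0$, gives $\alpha_j,\beta_j\le c|w|$.

Choose $z\in\Gamma$ for which $\mathcal J=\{j:\langle z,\nabla\psi_j(u_*)\rangle=0\}$ has the fewest elements. Take $\mathcal B$ so small that the other inner products are bounded away from zero on it. By minimality, every point of $\Gamma\cap\mathcal B$ has the same index set $\mathcal J$.

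Let $Q(u)$ be the orthogonal projection onto $\{\nabla\psi_j(u):j\in\mathcal J\}^\perp$. It is Lipschitz near $u_*$, by the rank condition. For $j\in\mathcal J$ we have $Q(a)\nabla\psi_j(a)=0$ and $|Q(a)\nabla\psi_j(b)|\le c\sigma$. For $j\notin\mathcal J$ we have $\alpha_j+\beta_j\le c\sigma\mathcal D$ while $\delta\in\mathcal B$. Thus, on crossing intervals,
$$\big|\tfrac{\mathrm d}{\mathrm dt}\big(Q(a)\delta\big)\big|\le c(|w|+\mathcal D).$$
The integral of the right side tends to zero. But subsequential limits of the two end values lie in $\Gamma\cap\mathcal B$, so they are fixed by $Q(u_*)$, and they are at least $\rho/2$ apart. This is a contradiction. $\square$

**Proposition 5.2.** *If $U$ is semialgebraic and its tangent cone at $u_*$ is not polyhedral, then $u_*$ is a pivot. In particular, for $m\ge3$ the tip of a truncated circular cone is a pivot.*

*Proof.* Let $\mathcal N$ be the set of limits of unit normals at regular points tending to $u_*$. The subdifferential of a finite convex function is the convex hull of its limiting gradients [14, Theorem 25.6]. Applied to a gauge of $U$, this shows that $\mathcal N$ generates $N_U(u_*)$. So $\mathcal N$ is infinite and, being semialgebraic, has a connected component containing two points $\mathbf n_+\ne\mathbf n_-$.

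Put $v=(\mathbf n_+-\mathbf n_-)/|\mathbf n_+-\mathbf n_-|$ and $\gamma=\langle v,\mathbf n_+\rangle=-\langle v,\mathbf n_-\rangle>0$. For $J\in\mathbb N$, let $\varepsilon=\gamma/(2J)$ and $v_0=v$. As long as $|v_j-v|\le\gamma/2$, connectedness provides $\mathbf n_j\in\mathcal N$ with $\langle v_j,\mathbf n_j\rangle=\varepsilon$. So we can take $J$ steps
$$v_{j+1}=\Pi_{\mathbf n_j}v_j=v_j-\varepsilon\mathbf n_j .$$
Then $|v_J|^2=1-J\varepsilon^2\to1$. If $U$ contains the ball of radius $\rho$ about $o$, then $\langle\mathbf n_j,u_*-o\rangle\ge\rho$, so that $\langle v-v_J,u_*-o\rangle\ge\gamma\rho/2$. Hence a subsequence of $v_J$ tends to a unit vector $v'\ne v$.

For each $J$, approximate the $\mathbf n_j$ by normals at regular points arbitrarily close to $u_*$, and apply Lemma 2.3. $\square$

For the $\ell^p$ balls we need a norm weaker than total variation. For a continuous $F:[0,1]\to\mathbb R$, let $[F]$ be the infimum of those $\alpha$ for which there are absolutely continuous $F_0=0,F_1,F_2,\dots$ with
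$$\|F-F_j\|_\infty\le\alpha2^{-j},\qquad\sum_{j}2^{-j}\operatorname{Var}F_j\le\alpha .$$
This is a norm on the space where it is finite, and $\|F\|_\infty\le[F]$. For absolutely continuous $F$ we have $[F]\le\|F\|_\infty+\operatorname{Var}F$. For vector functions we add the norms of the components.

Such norms come from interpolation between bounded functions and functions of bounded variation [1]. Part (a) below is an endpoint inequality of Young's type [18], compare [11].

**Lemma 5.3.** *(a) We have $[FH]\le c[F][H]$. If $H$ is absolutely continuous, then also $\big[\int_0^{\,\cdot}F\,\mathrm dH\big]\le c[F][H]$.*

*(b) If $Z$ is absolutely continuous, $Z(0)=0$ and $\dot Z\,(Z-H)\le0$ a.e., then $[Z]\le c[H]$.*

*(c) Let $3/2\le p<2$ and $\varphi(s)=\operatorname{sign}(s)|s|^{p-1}$. If the absolutely continuous scalar functions $a,b$ have supremum norm and variation at most $\eta$, then*
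$$\Big[\int_0^1\varphi\big(b+\vartheta(a-b)\big)\,\mathrm d\vartheta\Big]\le2\eta^{p-1}.$$

*Proof.* In (a) and (b) we may assume that $[F],[H]<1$, and take approximants with $\alpha=1$.

(a) For the product, use $F_jH_j$. For $X=\int F\,\mathrm dH$, put $X_j=\int F_j\,\mathrm dH_j$. Integration by parts gives
$$\|X-X_j\|_\infty\le c2^{-j}(1+\operatorname{Var}H+\operatorname{Var}F_j)\to0.$$
It also gives $X_{j+1}-X_j=B_j+R_j$, where
$$B_j(t)=F_{j+1}(H_{j+1}-H_j)\Big|_0^t,\qquad R_j=\int(F_{j+1}-F_j)\,\mathrm dH_j-\int(H_{j+1}-H_j)\,\mathrm dF_{j+1}.$$
Here $\|B_j\|_\infty\le c2^{-j}$ and $\sum\operatorname{Var}R_j\le c$, so $\|X\|_\infty\le c$. For $j\ge1$, the function $X_j+\sum_{l\ge j}R_l$ is within $c2^{-j}$ of $X$ and has variation at most $2\operatorname{Var}H_j+c$. Thus $[X]\le c$.

(b) Let $E_j=\operatorname{sign}(Z-H_j)\,(|Z-H_j|-2^{-j})^+$. Where $E_j\ne0$, it has the sign of $Z-H$. Hence $\frac{\mathrm d}{\mathrm dt}|E_j|\le|\dot H_j|$ a.e. It follows that $E_0=0$ and $\operatorname{Var}E_j\le1+2\operatorname{Var}H_j$. Use the approximants $H_j+E_j$.

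(c) By homogeneity we may take $\eta=1$. As approximants, use the same averages with $\varphi$ replaced by $\varphi_j(s)=\operatorname{sign}(s)(|s|^{p-1}-2^{-j})^+$. On $[-1,1]$ we have $\varphi_0=0$, $|\varphi-\varphi_j|\le2^{-j}$ and, since $p\ge3/2$,
$$\sum_j2^{-j}|\varphi_j'(s)|\le2(p-1)|s|^{2p-3}\le2\quad\text{a.e.}\qquad\square$$

**Theorem 5.4.** *Let $m\ge3$ and $1\le p\le\infty$. The unit ball of the $\ell^p$ norm on $\mathbb R^m$ has a pivot if and only if $1<p<3/2$.*

*Proof.* Proposition 5.1(b) covers $p=1$ and $2\le p\le\infty$.

*The case $1<p<3/2$.* For small $\theta>0$, consider the circle of unit vectors
$$\mathbf n(s)=(\sin\theta\cos s,\ \sin\theta\sin s,\ \cos\theta,\ 0,\dots,0).$$
The boundary point with normal $\mathbf n(s)$ is regular. It equals $q/\|q\|_p$, where $q_i=\operatorname{sign}(\mathbf n_i)|\mathbf n_i|^{1/(p-1)}$. These points form a closed curve near $e_3$, of length $O(\theta^{1/(p-1)})$.

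As a tour along this curve is refined, its product converges on $\mathbf n(0)^\perp$ to parallel transport along $\mathbf n(\cdot)$, that is, to the flow of $\dot v=-\langle v,\dot{\mathbf n}\rangle\mathbf n$. By the Gauss–Bonnet theorem, one circuit rotates the tangent plane of the unit sphere of $\mathbb R^3$ through the angle $2\pi(1-\cos\theta)$.

Take $\lfloor1/(2-2\cos\theta)\rfloor$ circuits. As $\theta\to0$, the image of $e_2$ tends to $-e_2$, while the total length is $O(\theta^{1/(p-1)-2})\to0$. By Lemma 2.3, $e_3$ is a pivot.

*The case $3/2\le p<2$.* Fix $u_*\in\partial U$. Let $a,b$ be trajectories on $[0,1]$ with the same input, $\|w\|_1\le\eta$, which stay within $\eta$ of $u_*$. We show that $[\delta]\le c$ for small $\eta$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $a,b,w$.

Let $\psi(u)=\sum|u_i|^p/p$, so that $\partial_i\psi(u)=\varphi(u_i)$. The reactions are $\alpha\nabla\psi(a)$ and $\beta\nabla\psi(b)$, with $0\le\alpha,\beta\le c|w|$, and each multiplier vanishes when its trajectory is interior. Put
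$$\gamma=\int_0^1\nabla\psi\big(b+\vartheta(a-b)\big)\,\mathrm d\vartheta,\qquad\gamma_*=\nabla\psi(u_*)\ne0 .$$
Define $\kappa$ and $Z$, both vanishing at time $0$, by
$$\sigma\dot\kappa=\alpha-\beta,\qquad\sigma\dot Z=\alpha\big(\nabla\psi(a)-\gamma\big)+\beta\big(\gamma-\nabla\psi(b)\big).$$
Then $\dot\delta=-\dot\kappa\gamma-\dot Z$. Moreover,
$$\dot\kappa\,\langle\delta,\gamma\rangle\ge0,\qquad\dot Z_i\,\delta_i\ge0\quad(i=1,\dots,m).\tag{5.1}$$
The first inequality holds because $\sigma\langle\delta,\gamma\rangle=\psi(a)-\psi(b)$, and $\psi$ equals its maximum over $U$ on $\partial U$. The second holds because $\gamma_i$ lies between $\varphi(b_i)$ and $\varphi(a_i)$.

We have $[\gamma-\gamma_*]=o(1)$. For components with $u_{*i}=0$ this is Lemma 5.3(c), and for the others it follows from the smoothness of $\varphi$ away from $0$. By Lemma 5.3(a), $X=\int(\gamma-\gamma_*)\,\mathrm d\kappa$ satisfies $[X]\le o(1)[\kappa]$. Now write
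$$E:=\delta+\kappa\gamma_*=\delta(0)-X-Z .$$
If $u_{*i}\ne0$, then $|\dot Z_i|\le c|w|$, so $[Z_i]\le c$. If $u_{*i}=0$, then $\delta_i=\delta_i(0)-X_i-Z_i$, so (5.1) and Lemma 5.3(b) give $[Z_i]\le c(1+[X_i])$. Altogether,
$$[E]\le c+o(1)[\kappa],\qquad[\delta]\le c(1+[\kappa]).$$

Finally, $\langle\delta,\gamma\rangle=|\gamma_*|^2(H-\kappa)$, where
$$H=\frac{\langle E,\gamma_*\rangle+\langle\delta,\gamma-\gamma_*\rangle}{|\gamma_*|^2}.$$
By (5.1), $\dot\kappa(\kappa-H)\le0$. Parts (b) and (a) of Lemma 5.3 yield
$$[\kappa]\le c[H]\le c+o(1)[\kappa].$$
Since $\kappa$ is absolutely continuous, $[\kappa]$ is finite. Hence $[\kappa]\le c$ and $[\delta]\le c$ for small $\eta$.

It follows that, for each $\varepsilon>0$, $\delta$ is within $\varepsilon/4$ of a function whose variation is bounded independently of $a,b,w$. This bounds the number of moves of size $\varepsilon$. By Lemma 2.2(a), $u_*$ is not a pivot. $\square$

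**Remark 5.5.** For three or more inputs constrained to an $\ell^p$ ball, Theorems 3.2, 4.2 and 5.4 answer our question completely. The conclusion of Theorem 3.2 holds for every plant satisfying Assumption 2 if and only if $p=1$ or $p\ge3/2$. For the remaining $p$, the ball is strictly convex and has a $C^1$ boundary, yet for one stable linear plant no reduction of the gain guarantees a unique periodic response.
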